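\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Queues with inspection cost: When does a larger reward help?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an M/M/1 queue, with arrival rate below service rate, whose customers may join, balk, or first buy a look at the queue length. Clarkson, Avrachenkov and Altman proved that a rise in the service reward cannot harm equilibrium social welfare as long as Naor's joining threshold stays the same. Their proof solves for the equilibrium and estimates the derivative of the resulting expression. We give a short proof that never computes an equilibrium: it combines two best-response inequalities with the fact that a fraction below one grows when its numerator and denominator grow by the same amount. The argument covers every type of equilibrium, and shows that the gain is strict unless welfare is zero both before and after. The same method answers a question left open by those authors. At a reward where the threshold steps up, welfare jumps down if and only if it is positive and some customers inspect.
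\end{abstract}

\section{Introduction and Model} \label{sec:intro}
A better service is worth more to each customer who receives it, but it also draws more customers into the queue. When the queue length can be checked only at a cost, there is a further effect, since a larger reward tempts customers to skip the check and join however long the queue may be. A service provider would like to know whether the extra congestion can cancel the improvement.

We study this question in the model of Hassin and Roet-Green \cite{HR}, which builds on that of Naor \cite{Naor}. A single server works first come, first served, with exponential service times of rate $\mu$, and arrivals are Poisson with rate $\lambda$. As in \cite{CAA}, we assume throughout that $\rho\equiv\lambda/\mu\in(0,1)$. Service is worth $R$, time in the system costs $c_w>0$ per unit, and $R>c_w/\mu$. Joining behind $q$ customers is thus worth $R-c_w(q+1)/\mu$, which is positive exactly when $q$ is below Naor's threshold
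\[
n_e\equiv\max\{q\in\mathbb{Z}: q<R\mu/c_w\}.
\]
An arrival does not see $q$. They may balk, for utility $0$; join blindly; or pay $C_I>0$ to inspect, and then join if and only if $q<n_e$. A strategy gives these actions probabilities $P_B$, $P_J$ and $P_I$. It is an \emph{equilibrium} if, in the steady state that it generates, every action of positive probability is a best response. The \emph{social welfare} is the expected utility of an arrival at equilibrium.

It is shown in \cite{HR} that there is a unique equilibrium, and that lowering $C_I$ never harms social welfare. The effect of $R$ is the subject of Theorem 12 of Clarkson, Avrachenkov and Altman \cite{CAA}: social welfare increases with $R$ while $n_e$ is unchanged. The increase is necessarily weak in places, because welfare is $0$ whenever $P_B>0$.

The proof in \cite[Appendix C.2]{CAA}, which is the only earlier one we know of, works through the possible forms of the equilibrium. In the hard case, where customers mix between inspecting and joining, it solves a quadratic for $P_J$, substitutes the root into a utility function and differentiates in $R$. The sign of the derivative is then found by a chain of estimates on square roots and a further differentiation in $n_e$.

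Our main contribution is a proof that needs none of these steps (Theorem \ref{thm:main}). We compare the best-response conditions at the two rewards directly, in the familiar manner of a revealed-preference argument. We use neither the classification of equilibria nor their continuity in $R$, and the two equilibria may be of different types. Nor do we use uniqueness: each of our statements holds for any choice of equilibria at the parameter values concerned.

We also give two further applications of the method. Proposition \ref{prop:compare} recovers the finding of \cite{CAA} that, when some customers inspect and none balks blindly, a cut in $C_I$ is worth more than an equal rise in $R$ that preserves $n_e$. Proposition \ref{prop:jump} concerns the rewards at which $n_e$ steps up. The work \cite{CAA} observes numerically that welfare falls there when customers mix between inspecting and joining, and asks whether it always does. We show that it does, provided that it is not already $0$.

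We mention two other related works. Naceur and Hayel \cite{NH} remove the option of blind balking, obtain the equilibrium from a quadratic, and study the provider's revenue. Hu, Li and Wang \cite{HLW} study how throughput and welfare depend on the proportion of informed customers. For strategic queueing in general, see the book \cite{HH}.

The paper proceeds as follows. Section \ref{sec:utility} derives the utilities, and Section \ref{sec:props} records two elementary properties. Section \ref{sec:SW} proves the main theorem and states the two applications, whose proofs are in Appendix \ref{app}. Section \ref{sec:conclusion} discusses further work.

\section{Utility Functions} \label{sec:utility}
We measure all utilities in units of $c_w/\mu$, and write
\[
r\equiv R\mu/c_w,\qquad c\equiv C_I\mu/c_w,\qquad n\equiv n_e,\qquad\text{so that}\qquad 1\le n<r\le n+1.
\]
Joining behind $q$ customers is now worth $r-(q+1)$.

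Suppose that all customers follow the same strategy. We may take $P_B<1$, since balking is not a best response to a queue that is always empty. The traffic intensity is $\rho_L\equiv(1-P_B)\rho$ in states below $n$, and $\rho_U\equiv P_J\rho$ in the other states. Let $Q$ be the steady state number of customers in the system, and let $\pi_i\equiv P(Q=i)$. Detailed balance gives $\pi_{n-j}=\rho_L^{-j}\pi_n$ for $1\le j\le n$, and $\pi_{n+k}=\rho_U^k\pi_n$ for $k\ge0$. Hence, if we write
\[
a\equiv\sum_{j=1}^{n}\rho_L^{-j},\qquad t\equiv\frac{1}{1-\rho_U},\qquad m\equiv E[Q+1\mid Q<n],
\]
then
\[
p\equiv P(Q\ge n)=\frac{t}{a+t}\qquad\text{and}\qquad E[Q+1\mid Q\ge n]=n+t.
\]
Note that $t\ge1$, with $t>1$ if and only if $P_J>0$. Since $1\le m\le n$ and $\rho_L<1$, we have
\begin{equation}\label{eq:bounds}
0<r-m\le n<a\qquad\text{and}\qquad n+t-r\ge0.
\end{equation}

An inspector and a blind joiner both gain $r-m$ on average when $Q<n$. When $Q\ge n$, the inspector leaves and the blind joiner loses $n+t-r$ on average. Their expected utilities $U_I$ and $U_J$ therefore satisfy
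\begin{equation}\label{eq:U}
U_I=(1-p)(r-m)-c,\qquad U_I-U_J=p\,(n+t-r)-c.
\end{equation}
This is the decomposition used in equations (2) and (13) of \cite{CAA}.

At an equilibrium, the social welfare is $W=\max\{0,U_I,U_J\}$, and every action in use attains this maximum. In particular, \eqref{eq:U} gives the two best-response inequalities
\begin{equation}\label{eq:BR}
c\le p\,(n+t-r)\quad\text{if }P_I>0,\qquad\qquad c\ge p\,(n+t-r)\quad\text{if }P_J>0.
\end{equation}

\section{Properties of Utility Functions} \label{sec:props}
We need two standard facts to the effect that more traffic means more congestion. Versions of them appear in Lemmas 1 and 5 of \cite{CAA}; we prove them directly.

\begin{lemma}\label{lem}
(i) For fixed $n$, the quantities $a$ and $m$ depend only on $\rho_L$, with $a$ decreasing and $m$ non-decreasing.
(ii) We always have $U_J\ge r-1/(1-\rho)$, with equality if $P_J=1$.
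\end{lemma}
\begin{proof}
(i) The claim for $a$ is clear. From $m=1+\sum_{i=0}^{n-1}i\rho_L^i\big/\sum_{i=0}^{n-1}\rho_L^i$ we get $\rho_L\,dm/d\rho_L=\operatorname{Var}(Q\mid Q<n)\ge0$.

(ii) Multiplying $\pi_{i+1}\le\rho\pi_i$ by $i+1$ and summing gives $E[Q]\le\rho E[Q+1]$, that is, $E[Q+1]\le1/(1-\rho)$. Equality holds if $P_J=1$, and $U_J=r-E[Q+1]$.
\end{proof}

\section{Social Welfare as the Reward and Inspection Cost Vary} \label{sec:SW}
Throughout this section $\lambda$, $\mu$ and $c_w$ are fixed. When two equilibria are compared, primes mark the quantities that belong to the second.

\subsection{Raising the Reward with the Threshold Fixed}
The following is Theorem 12 of \cite{CAA}, with the cases of strict increase made explicit.

\begin{theorem}\label{thm:main}
Let $n<r<r'\le n+1$. Take equilibria for the rewards $r$ and $r'$ at the same inspection cost $c$, with social welfare $W$ and $W'$. Then $W'\ge W$, and $W'>W$ if $P_B=0$. In particular, $W'>W$ unless $W=W'=0$.
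\end{theorem}

\begin{proof}
If $P_B>0$, then $W=0\le W'$. If $P_J=1$, then Lemma \ref{lem}(ii) gives $W'\ge U_J'\ge r'-1/(1-\rho)>W$. So suppose that $P_B=0$ and $P_I>0$. Then $W=U_I$ and $\rho_L'\le\rho=\rho_L$, so $a'\ge a$ and $m'\le m$ by Lemma \ref{lem}(i). With $\delta\equiv r'-r$, we claim that
\begin{equation}\label{eq:key}
1-p'\ge\frac{a}{a+t+\delta}.
\end{equation}
This is clear if $p'\le p$. If $p'>p$, then $t'/a'>t/a$, so $t'>t\ge1$ and hence $P_J'>0$. Applying \eqref{eq:BR} to each equilibrium,
\[
p'(n+t'-r')\le c\le p\,(n+t-r)\le p'(n+t-r).
\]
Thus $t'\le t+\delta$, and \eqref{eq:key} follows because $1-p'=a'/(a'+t')$ and $a'\ge a$.

Finally, by \eqref{eq:U} and \eqref{eq:key},
\[
W'+c\;\ge\;(1-p')(r'-m')\;\ge\; a\,\frac{r-m+\delta}{a+t+\delta}\;>\;a\,\frac{r-m}{a+t}\;=\;W+c,
\]
where the strict inequality holds because $r-m<a+t$ by \eqref{eq:bounds}.
\end{proof}

The proof has a simple reading. A larger reward can make long queues more likely only by attracting blind joiners, and a blind joiner could always inspect instead. This option limits the damage: the mean waiting cost $n+t$ in a long queue can grow by no more than the reward has. Growth of that size is too small to offset the inspector's gain in short queues.

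\subsection{Comparison with Lowering the Inspection Cost}
Write $W(r,c)$ for the social welfare at reward $r$ and inspection cost $c$. The next result is the comparison of investments in Sections 5.2 and 5.3 of \cite{CAA}, stated for finite changes that may alter the type of equilibrium. Its proof is in Appendix \ref{app:compare}.

\begin{proposition}\label{prop:compare}
Suppose that the equilibrium at $(r,c)$ has $P_B=0$ and $P_I>0$. If $0<\delta<c$ and $r+\delta\le n+1$, then
\[
W(r,c)<W(r+\delta,c)<W(r,c)+\delta\le W(r,c-\delta).
\]
The last inequality is strict if also $P_J>0$.
\end{proposition}

In words, customers keep only part of a rise in the reward, but gain at least the whole of a cut in the inspection cost.

\subsection{Raising the Reward Past a Step in the Threshold}
The threshold is $n$ at $r=n+1$, and $n+1$ for slightly larger rewards. The following result, proved in Appendix \ref{app:jump}, answers the question in Sections 5.3 and 6 of \cite{CAA}.

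\begin{proposition}\label{prop:jump}
Let $r=n+1$ with $n\ge1$. If the equilibrium at $(r,c)$ has $W>0$ and $P_I>0$, then
\[
\limsup_{\epsilon\downarrow0}W(r+\epsilon,c)<W(r,c).
\]
Otherwise, $W(r+\epsilon,c)\ge W(r,c)$ for every $\epsilon>0$.
\end{proposition}

Just past the step, inspectors begin to join behind $n$ customers. They gain almost nothing by doing so, but they delay later arrivals. Fewer customers then join blindly \cite[Lemma 13]{CAA}, and the proposition shows that this relief is never enough.

\section{Conclusion and Future Research} \label{sec:conclusion}
For $\rho<1$, the response of social welfare to the reward can be found from the best-response inequalities \eqref{eq:BR}, without solving for the equilibrium. Between steps in the threshold, welfare rises strictly once it is positive. At a step, it drops precisely when it is positive and some customers inspect.

Our proofs rely on the geometric tail of the queue length, which lets the single number $t$ describe both the weight of the long queues and the wait in them. It would be interesting to know whether the comparison can be adapted to general service times, or to customers with different rewards.

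\appendix
\section{Proofs for Section \ref{sec:SW}} \label{app}

\subsection{Proof of Proposition \ref{prop:compare}} \label{app:compare}
\begin{proof}
The first inequality is given by Theorem \ref{thm:main}.

For the second, let primes refer to $(r+\delta,c)$. Since $W'>W\ge0$, we have $P_B'=0$, so $a'=a$ and $m'=m$. Suppose that $t'<t$. Then $p'<p$ and $P_J'<P_J$, so $P_I'>0$ and $P_J>0$, and \eqref{eq:BR} gives the contradiction
\[
c\le p'(n+t'-r-\delta)<p\,(n+t-r)\le c.
\]
Hence $t'\ge t$ and $p'\ge p$. If $P_I'>0$, then $W'=U_I'\le U_I+(1-p)\delta<W+\delta$. If $P_I'=0$, then $P_J'=1>P_J$ and so $t'>t$. Since $U_J=r-m-p\,(n+t-m)$, we then have $W'=U_J'<U_J+\delta\le W+\delta$.

For the third, let primes refer to $(r,c-\delta)$. By Lemma \ref{lem}(i), $a'\ge a$ and $m'\le m$. We cannot have both $p'\ge p$ and $P_J'>0$, for then $t'\ge t$, and \eqref{eq:BR} would give
\[
c-\delta\ge p'(n+t'-r)\ge p\,(n+t-r)\ge c.
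\]
Now $p'>p$ would force $t'>t\ge1$ and so $P_J'>0$; therefore $p'\le p$. When $P_J>0$, even $p'=p$ would force $t'\ge t>1$ and so $P_J'>0$; therefore $p'<p$ in that case. Both claims follow from
\[
W'\ge U_I'\ge(1-p')(r-m)-c+\delta=W+\delta+(p-p')(r-m).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:jump}} \label{app:jump}
\begin{proof}
If $W=0$, welfare cannot fall. If $W>0$ and $P_I=0$, then $P_J=1$, and Lemma \ref{lem}(ii), which holds for every threshold, gives $W(r+\epsilon,c)\ge W+\epsilon$.

Now suppose that $W>0$ and $P_I>0$, so that $P_B=0$ and $t<1/(1-\rho)$. The function
\[
\phi(x)\equiv\frac{x}{a+x}\,(x-1)
\]
is strictly increasing on $[1,\infty)$. As $r=n+1$, the first inequality in \eqref{eq:BR} reads $c\le\phi(t)$. This forces $t>1$, so $P_J>0$, and the second inequality gives $c=\phi(t)$.

Write $W^+$ for the upper limit in the statement. We may assume that $W^+>0$. Choose rewards decreasing to $n+1$ along which the welfare is positive and tends to $W^+$, and the equilibria converge. None of these equilibria involves blind balking. For a fixed threshold, the utilities \eqref{eq:U} are continuous in the reward and the strategy. The limiting strategy, which we mark with primes, therefore has $P_B'=0$ and is an equilibrium, with welfare $W^+$, of the game in which the reward is $n+1$ and inspectors use the threshold $n+1$.

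Put $s\equiv1/(1-\rho P_J')$ and $u\equiv1+\rho s$. Relative to $\pi_n'$, the states below $n$ have the same weights as before, with total $a$, and the states above $n$ have total weight $\rho s=u-1$. Joining in state $n$ is worth $0$, and joining in a state above $n$ loses $s$ on average. Therefore
\[
U_I'=\frac{a(r-m)}{a+u}-c,\qquad U_I'-U_J'=\frac{s(u-1)}{a+u}-c.
\]
If $P_J'=1$, then $s=u=1/(1-\rho)>t$, so $U_I'-U_J'=\phi(u)-\phi(t)>0$, which contradicts equilibrium. Hence $P_I'>0$. It follows that $U_I'\ge U_J'$ and that $s<1/(1-\rho)$, the latter being equivalent to $s<u$. Thus
\[
\phi(t)=c\le\frac{s(u-1)}{a+u}<\phi(u).
\]
We conclude that $u>t$, and so
\[
W^+=U_I'=\frac{a(r-m)}{a+u}-c<\frac{a(r-m)}{a+t}-c=W.\qedhere
\]
\end{proof}

\end{document}
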